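\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{teor}{Theorem}[section]
\newtheorem{corr}{Corollary}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\tp}{^{\top}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\KL}{\mathcal{D}_{KL}}
\newcommand{\AR}{\mathcal{A}_{m,n}}
\newcommand{\Po}{\mathcal{P}}

\begin{document}

\title{Robust Identification of Autoregressive Graphical Models:\\
The Optimal Size of a Model-Free Confidence Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robust way to identify a ``sparse plus low-rank'' graphical model is to select the simplest model in a likelihood confidence ball. For independent Gaussian data, the radius of the ball can be fixed without knowing the model. We solve the corresponding problem, up to absolute constants, for stationary Gaussian autoregressive processes of dimension $m\ge2$ and order $n\ge1$, observed for $N\ge200nm$ steps. The smallest radius that gives confidence $\alpha\ge0.9$ for all such processes is of order $(n^2m^2+\log\frac1{1-\alpha})/N$, although the model has only about $nm^2$ parameters. With probability $\alpha$, a ball of this size contains only spectra whose R\'enyi divergence rate of order $1/2$ from the true one is at most of the same order. No stability margin or condition number enters these bounds. The extra factor $n$ cannot be avoided: in the worst case, no estimator of the spectrum is more accurate. We also derive guarantees for selecting the graph and the number of latent variables.
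\end{abstract}

\section{Introduction}

In a Gaussian graphical model, the missing edges are the zeros of the concentration matrix. If a few variables are hidden, the concentration matrix of the observed ones is the difference of a sparse matrix and a low-rank matrix \cite{CPW}. The same description applies to a stationary process, with the inverse of the spectral density in place of the concentration matrix \cite{Dahlhaus,SV,ZS}.

Sampling error destroys this structure. Ciccone, Ferrante and Zorzi \cite{CFZ} therefore proposed to search for the simplest model in a Kullback--Leibler ball around the sample covariance, or equivalently in a sublevel set of the negative log-likelihood. Their method rests on a special property of independent data: the divergence between the sample covariance and the true one has a law that does not depend on the model. A single radius $\delta$, of order $m^2/N$ for $m$ variables and $N\gg m$ samples, thus serves for all covariances, however ill-conditioned.

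The dynamic case, left open in \cite{CFZ}, lacks this property. The optimization method was extended to processes in \cite{CFZ2,FFZ}, and in \cite{FFZ} the radius is obtained by resampling from an estimated spectrum. Two questions remain. Is there a useful radius that is valid for \emph{all} autoregressive (AR) models of order $n$? And how far from the truth can a model in the resulting ball be? Since there are about $nm^2$ parameters, Wilks' theorem suggests the answer $nm^2/N$ to both.

The following informal example explains why this is wrong. Suppose that half of the components consist of slow, almost undamped oscillations. Their lags then span about $nm$ slow trends. Any such trend in one of the other components may be due to an unknown coupling, so the data say nothing about the intrinsic spectrum of that component in a band of width about $nm/N$. Now, an AR spectrum of order $n$ can change by a factor $e^{cn}$ inside a band and remain almost unchanged outside it. Each of the $m/2$ components can therefore hide a divergence rate of about $n\cdot nm/N$.

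We prove that the resulting order $n^2m^2/N$ is exact. Consider all stationary Gaussian AR processes of dimension $m\ge2$ and order at most $n$, with $N\ge200nm$, and fix a confidence level $\alpha\ge0.9$.
\begin{itemize}
\item A conditional likelihood ball of radius $O(n^2m^2/N)$ contains the true model with probability $\alpha$. No radius of smaller order does so, even for processes with independent components.
\item On the same event, \emph{every} spectrum in the ball is within $O(n^2m^2/N)$ of the true one in R\'enyi divergence rate of order $1/2$. This loss compares the two spectra themselves, rather than their fit to the sample.
\item No estimator has worst-case error of smaller order. The minimax rate thus exceeds the parameter count by a factor of order $n$.
\item The simplest graphical structure compatible with the ball is correct when its competitors are separated from the truth by a large multiple of $n^2m^2/N$. For $m\ge3$ and $n\ge\max(5,\log m)$, no method works in general at a separation of smaller order.
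\end{itemize}

Uniform inference for autoregressions has been studied asymptotically in \cite{Mik} and, for vector models of order one under restrictions on the eigenvalues and the Jordan structure, in \cite{HD}. The closest finite-sample theory is that of least squares for linear systems \cite{Sim,ZT}. It bounds the error in the coefficients, with constants or sample-size requirements that depend on the unknown system. General martingale inequalities cannot remove this dependence, because nontrivial scale-invariant self-normalized bounds do not exist in dimension greater than one \cite{CQRZ}. A worst-case form of Wilks' theorem was recently obtained for logistic regression \cite{CPZ}. To our knowledge, the model-free rate for AR spectra, and in particular its quadratic growth in $n$, does not appear in this literature.

The upper bound uses the method of mixtures \cite{PKL} and its known link with R\'enyi divergences \cite{Zhang}. The mixing law is adapted to the data in the spirit of sample compression \cite{LW}, by means of the reweighting of \cite{Cohen} and the sparsification theorem of \cite{BSS}. The mechanism of the lower bound is related to the incidental-parameter bias of dynamic panels \cite{Nickell}.

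Section \ref{sec:form} defines the ball and the loss. Section \ref{sec:up} proves the upper bound, and Section \ref{sec:low} constructs the models used for the lower bounds. Section \ref{sec:delta} combines the two into the main theorem and its consequences for graphical models.

\emph{Notation:} The symbols $c,C$ denote positive absolute constants, which may change from line to line. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $K^*$ for the conjugate transpose, $\succeq$ for the semidefinite order, and $a_+=\max(a,0)$. Integrals are over the unit circle with its normalized measure. When applied to a sequence, $z$ is the unit delay. The Kullback--Leibler divergence between two laws is $\KL$.

\section{Problem Formulation}\label{sec:form}

\subsection{Autoregressive Latent-Variable Graphical Models}

Let $n\ge1$, and let $x$ be the stationary $\R^m$-valued process defined by
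\[
x(t)=\sum_{i=1}^nA_ix(t-i)+e(t),
\]
where the $e(t)$ are independent $\mathcal N(0,\Sigma)$ vectors, $\Sigma\succ0$, and $\det(I-\sum_iA_iz^i)\ne0$ for $|z|\le1$. Its spectral density is $\Phi=WW^*$, with $W(z)=(I-\sum_iA_iz^i)^{-1}\Sigma^{1/2}$. We denote by $\AR$ the set of all these spectra. The data are $x(1-n),\dots,x(N)$. Throughout the paper,
\[
p:=nm,\qquad N\ge200p .
\]

For a graph $\mathcal G$ on $m$ nodes and an integer $0\le l\le m$, let $\mathcal M(\mathcal G,l)$ be the set of spectra whose inverse is $S-L$, where $S,L$ are Hermitian trigonometric matrix polynomials of degree at most $n$, the off-diagonal support of $S$ lies in $\mathcal G$, and $L\succeq0$ has rank at most $l$ on the circle. These are the models with graph $\mathcal G$ and $l$ latent variables \cite{ZS}.

\subsection{Robust Identification through the Negative Log-likelihood}

We use the convex parametrization of \cite{SV,ZS}. Let $\mathcal X$ be the set of real matrices $X\succeq0$ of size $m(n+1)$ whose leading $m\times m$ block $X_{00}$ is positive definite. Set
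\[
\Delta(z):=[\,I\ \ zI\ \cdots\ z^nI\,]\tp,\qquad \Phi_X:=(\Delta^*X\Delta)^{-1}.
\]
The inverse exists at all but finitely many points of the circle. The true spectrum is $\Phi_{X^\circ}$, where
\[
X^\circ:=[\,I\ \ {-A_1}\ \cdots\ {-A_n}\,]\tp\,\Sigma^{-1}\,[\,I\ \ {-A_1}\ \cdots\ {-A_n}\,].
\]
Let $v_t$ be the column vector $(x(t),\dots,x(t-n))$, and define
\[
\ell(X):=\frac1N\sum_{t=1}^Nv_t\tp Xv_t-\log\det X_{00},\qquad
\mathcal B_\delta:=\{X\in\mathcal X:\ \ell(X)\le\inf_{\mathcal X}\ell+\delta\}.
\]
On matrices of rank $m$, the function $N\ell/2$ is the negative log-likelihood conditional on the initial values, up to a constant. The set $\mathcal B_\delta$ is convex. For $n=0$ it would be exactly the ball of \cite{CFZ}. It differs from the Itakura--Saito ball of \cite{FFZ}, which is centred at a truncated periodogram.

Given any measure of complexity $J(\mathcal G,l)$, the robust identification problem is
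\begin{equation}\label{ideal}
\min_{\mathcal G,\,l,\,X}\ J(\mathcal G,l)\quad\text{subject to}\quad \Phi_X\in\mathcal M(\mathcal G,l),\quad X\in\mathcal B_\delta .
\end{equation}
Its convex relaxation, the dynamic counterpart of the program in \cite{CFZ}, is
\begin{equation}\label{relax}
\min_{X,\,Y}\ \tr Y+\gamma\,\phi_1\big(\Delta^*(X+Y)\Delta\big)\quad\text{subject to}\quad Y\succeq0,\quad X\in\mathcal B_\delta ,
\end{equation}
where $\gamma>0$ and $\phi_1$ is a convex penalty that promotes sparsity.

\subsection{The Divergence between Spectra}

For Hermitian $K,K'\succ0$, let $\mu_i$ be the eigenvalues of $K^{-1}K'$ and put
\[
\beta(K,K'):=\log\det\frac{K+K'}2-\frac12\log\det(KK')=\sum_i\log\cosh\Big(\frac12\log\mu_i\Big).
\]
Our loss is the R\'enyi divergence rate of order $1/2$, that is, twice the Bhattacharyya rate:
\[
\D(\Phi,\Phi'):=\int\beta(\Phi,\Phi').
\]
We shall use three known facts.
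\begin{itemize}
\item[(D1)] $\beta$ is symmetric, and is unchanged if both arguments are inverted or undergo the same congruence.
\item[(D2)] $\beta$ does not increase on passing to corresponding principal submatrices. Indeed, $e^{-\beta}$ is the Hellinger affinity of two circular complex Gaussian laws, and marginalization cannot decrease the affinity. For real Gaussian laws the affinity is $e^{-\beta/2}$.
\item[(D3)] $\sqrt\beta$ is a metric \cite{Sra}. Hence $\sqrt\D$ obeys the triangle inequality.
\end{itemize}
Moreover, $\beta\le\frac12\sum_i(\mu_i-1-\log\mu_i)$. A lower bound for $\D$ is therefore also a lower bound for the Kullback--Leibler rate, in either direction.

The quantities to be determined are the smallest model-free radius and the best model-free accuracy:
\begin{align*}
\delta_\alpha&:=\inf\{\delta:\ \Pr(X^\circ\in\mathcal B_\delta)\ge\alpha\text{ for all }\Phi\in\AR\},\\
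d_\alpha&:=\inf\{d:\ \text{some estimator $\hat\Phi$ has }\Pr(\D(\Phi,\hat\Phi)\le d)\ge\alpha\text{ for all }\Phi\in\AR\}.
\end{align*}
The estimator $\hat\Phi$ need not be autoregressive.

\section{A Uniform Likelihood Inequality}\label{sec:up}

In this section we bound $\D(\Phi,\Phi_X)$ in terms of $\ell(X)-\ell(X^\circ)$, for all $X$ at once.

\subsection{Reduction to Independent Frequencies}

Let $w_t:=\Sigma^{-1/2}e(t)$ and $\xi_t:=(x(t-1),\dots,x(t-n))\in\R^p$. Then $\xi_{t+1}=A\xi_t+Bw_t$, where the companion matrix $A$ has spectral radius less than one. Since $I-A^N$ is invertible, this recursion has a unique solution $\bar\xi$ with $\bar\xi_{N+1}=\bar\xi_1$. The difference $\xi_t-\bar\xi_t$ equals $A^{t-1}(\xi_1-\bar\xi_1)$. By the Cayley--Hamilton theorem,
\begin{equation}\label{per}
\xi_t=\bar\xi_t+\Gamma h_t,\qquad 1\le t\le N,
\end{equation}
for a random matrix $\Gamma$ and \emph{deterministic} vectors $h_t\in\R^p$. Put
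\[
y_t:=(w_t,\bar\xi_t,h_t)\in\R^q,\qquad q:=m+2p\le3p .
\]
For a complex $q\times q$ matrix $\Xi$ with leading $m\times m$ block $R$, define
\[
H(z):=\Xi\begin{bmatrix}I\\ z(I-zA)^{-1}B\\0\end{bmatrix},\quad
F:=\log\det\frac{I+H^*H}2,\quad f(\Xi):=\int F,\quad \lambda(\Xi):=\log|\det R|.
\]
The first $m$ rows $H_0$ of $H$ are analytic on the closed disc, and $H_0(0)=R$. Jensen's formula gives $\frac12\int\log\det H^*H\ge\int\log|\det H_0|\ge\lambda$. Thus
\begin{equation}\label{jensen}
0\le\int\beta(I,H^*H)\le f(\Xi)-\lambda(\Xi).
\end{equation}

Let $\mathcal K$ be the convex set of real $\Xi$ with $R=R\tp\succ0$, and let $\Xi_0:=\diag(I_m,0)$.

\begin{lemm}\label{lem:red}
For every realization of the data and every $X\in\mathcal X$, there is $\Xi\in\mathcal K$ such that $\D(\Phi,\Phi_X)\le f(\Xi)-\lambda(\Xi)$ and
\[
N\big(\ell(X^\circ)-\ell(X)\big)=\sum_{t=1}^N\big(\|w_t\|^2-\|\Xi y_t\|^2\big)+2N\lambda(\Xi).
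\]
\end{lemm}

\begin{proof}
We have $v_t=T(w_t,\xi_t)$, where $T$ is block upper triangular with diagonal blocks $\Sigma^{1/2}$ and $I$. Factor $T\tp XT=\Xi_1\tp\Xi_1$, with $\Xi_1$ block upper triangular and leading block $R=(\Sigma^{1/2}X_{00}\Sigma^{1/2})^{1/2}$. Let $\Xi$ be the matrix $\Xi_1\left[\begin{smallmatrix}I&0&0\\0&I&\Gamma\end{smallmatrix}\right]$ completed by $p$ zero rows. By \eqref{per}, $\|\Xi y_t\|^2=v_t\tp Xv_t$, and the identity follows. Also $H^*H=W^*\Delta^*X\Delta W$, so that $\beta(I,H^*H)=\beta(\Phi,\Phi_X)$ by (D1). Now apply \eqref{jensen}.
\end{proof}

For $j\in\mathbb Z/N\mathbb Z$, let $z_j:=e^{2\pi\mathrm ij/N}$ and $\hat y_j:=N^{-1/2}\sum_tz_j^ty_t$, and define $\hat w_j$ likewise. By periodicity, the transform of $\bar\xi$ is $z_j(I-z_jA)^{-1}B\hat w_j$. Hence, for fixed $\Xi$,
\begin{equation}\label{dft}
\Xi\hat y_j=H(z_j)\hat w_j+\text{a deterministic vector}.
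\end{equation}
We call the sets $\mathcal J=\{j,-j\}$ \emph{blocks}. Variables belonging to different blocks are independent. The vector $\hat w_j$ is standard real Gaussian if $j=-j$, and standard circular complex Gaussian otherwise.

\subsection{An Exponential Moment}

The function $F$ may have peaks much narrower than $1/N$. The next lemma shows that its Riemann sum still controls its integral, even after deleting arbitrary frequencies.

\begin{lemm}\label{lem:quad}
If $\det R\ne0$ and $E$ is any set of at most $24p$ frequencies, then
\[
\sum_{j\notin E}F(z_j)\ge\frac N4\big(f(\Xi)+3\lambda(\Xi)\big)-1600p^2 .
\]
\end{lemm}

\begin{proof}
Let $a(z):=\det(I-zA)$. Any $m$ rows of $\left[\begin{smallmatrix}I\\H\end{smallmatrix}\right]$ form a matrix $D_0+zD_1(I-zA)^{-1}B$, with determinant
\[
\frac1{a(z)}\det\begin{bmatrix}I-zA&-B\\zD_1&D_0\end{bmatrix}.
\]
The numerator has degree at most $p$. By the Cauchy--Binet formula and the Fej\'er--Riesz theorem, on the circle
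\[
e^F=|a_1/a|^2,\qquad \det H^*H=|a_2/a|^2,
\]
where $a_1,a_2$ are polynomials of degree at most $p$ without zeros in the open disc.

Set $u:=\beta(I,H^*H)/p\ge0$, $u_0:=\int u$ and $v:=u-u_0$. Since $pu=2\log|a_1|-\log|a|-\log|a_2|$, we have $v=\operatorname{Re}\zeta$, where $\zeta$ is a sum of at most $4p$ terms $\pm p^{-1}\log(1-\chi z)$ with $|\chi|\le1$. Thus $\zeta$ lies in the Hardy space of exponent $4$, $\zeta(0)=0$, and $|\operatorname{Im}\zeta|\le2\pi$. As in M.~Riesz's proof of the conjugate function theorem, the identity $\operatorname{Re}\int\zeta^4=0$ gives
\[
\int v^4\le6\int v^2(\operatorname{Im}\zeta)^2\le24\pi^2\int v^2 .
\]
H\"older's inequality gives $(\int v^2)^3\le(\int|v|)^2\int v^4$, and $u\ge0$ gives $\int|v|\le2u_0$. Therefore $\int v^2\le31u_0$, that is,
\begin{equation}\label{second}
\int u^2\le u_0(u_0+31).
\end{equation}

From $\log\cosh s\ge s-\log2$ and $m\le p$ we get $-1\le F/p\le2u+1$. Let $\bar F:=\min(F/p,\,2u_0+63)$. Then
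\[
F/p-\bar F\le2(u-u_0-31)_+\le\frac{u^2}{2(u_0+31)},
\]
so $\int\bar F\ge f/p-u_0/2$ by \eqref{second}.

Each nonempty superlevel set of $\bar F$ is the positivity set of a trigonometric polynomial of degree at most $p$, and so consists of at most $p$ arcs. An arc of measure $s$ contains at least $Ns-1$ of the points $z_j$. We integrate over the levels, which range in an interval of length $2u_0+64$, and then remove $E$. This yields
\[
\sum_{j\notin E}\bar F(z_j)\ge N\int\bar F-25p\,(2u_0+64)\ge\frac{Nf}p-\frac34Nu_0-1600p,
\]
where we used $N\ge200p$. Multiply by $p$, and use $pu_0\le f-\lambda$ from \eqref{jensen}.
\end{proof}

\begin{lemm}\label{lem:mom}
Let $E$ be a deterministic union of blocks with at most $24p$ elements, and let the complex matrix $\Xi$ be a measurable function of $(\hat w_j)_{j\in E}$. Then
\[
\E\exp\Big\{\frac14\sum_t\big(\|w_t\|^2-\|\Xi y_t\|^2\big)+\frac N8\big(f(\Xi)+3\lambda(\Xi)\big)\Big\}\le e^{Cp^2}.
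\]
\end{lemm}

\begin{proof}
Write the sum in the frequency domain and condition on $(\hat w_j)_{j\in E}$, so that $\Xi$ is fixed. If $\det R=0$, the exponential vanishes. Otherwise put $K_j:=(I+H(z_j)^*H(z_j))/2$. For a block $\mathcal J=\{j,-j\}$ outside $E$, a Gaussian integral gives
\[
\E\exp\Big\{\frac14\sum_{i\in\mathcal J}\big(\|\hat w_i\|^2-\|\Xi\hat y_i\|^2\big)\Big\}
\le\det\Big(\frac{K_j+\overline{K_{-j}}}2\Big)^{-|\mathcal J|/2}
\le\exp\Big\{-\frac12\sum_{i\in\mathcal J}F(z_i)\Big\}.
\]
In the first step, completing the square shows that the deterministic vector in \eqref{dft} can only decrease the integral. The second step is the concavity of $\log\det$. Multiply over the blocks and apply Lemma \ref{lem:quad}. The frequencies in $E$ contribute at most $\exp\{\frac14\sum_{j\in E}\|\hat w_j\|^2\}$, whose mean is $2^{m|E|/2}$.
\end{proof}

\subsection{Compression of the Gram Matrix}

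Fix $0<\eta\le1$ and let $G:=\eta I+\sum_ty_ty_t\tp$. In each block of size two, replace $\hat y_j,\hat y_{-j}$ by $\sqrt2\operatorname{Re}\hat y_j,\sqrt2\operatorname{Im}\hat y_j$. This produces jointly Gaussian real vectors $\tilde y_j$, independent across blocks, with $G=\eta I+\sum_j\tilde y_j\tilde y_j\tp$.

The matrix $G$ need not be close to its mean. It can, however, be reconstructed from few frequencies. We use the following case of \cite[Theorem 3.1]{BSS}: for any finite family of vectors $u_j\in\R^q$ there are weights $s_j\ge0$, at most $4q$ of them nonzero, such that
\begin{equation}\label{bss}
\sum_ju_ju_j\tp\preceq\sum_js_ju_ju_j\tp\preceq9\sum_ju_ju_j\tp .
\end{equation}

\begin{lemm}\label{lem:comp}
For every $s\ge0$ there are a deterministic $V_0\succ0$ and a deterministic finite set $\mathcal S$ of nonnegative vectors, each with at most $4q$ nonzero entries, such that $\log|\mathcal S|\le C(p^2+s)$ and the following holds. With probability at least $1-e^{-s}$, some $\sigma\in\mathcal S$ satisfies
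\[
\tfrac13G\preceq V_\sigma\preceq30G,\qquad\text{where }V_\sigma:=V_0+\sum_j\sigma_j\tilde y_j\tilde y_j\tp .
\]
\end{lemm}

\begin{proof}
Let $\epsilon:=c/(q+s)$ with $c$ small, and let $\bar G_{\mathcal J}:=\E\sum_{j\in\mathcal J}\tilde y_j\tilde y_j\tp$. We first reduce the leverage of the blocks, following the idea of \cite{Cohen}. The function
\[
\log\det\Big(\eta I+\sum_{\mathcal J}\theta_{\mathcal J}\bar G_{\mathcal J}\Big)-\epsilon\sum_{\mathcal J}\log\theta_{\mathcal J},\qquad 0<\theta_{\mathcal J}\le1,
\]
attains its minimum. At a minimizer, set $V_0:=\eta I+\sum\theta_{\mathcal J}\bar G_{\mathcal J}$. The first-order conditions say that $\theta_{\mathcal J}\tr(V_0^{-1}\bar G_{\mathcal J})\le\epsilon$, with equality when $\theta_{\mathcal J}<1$. These numbers sum to at most $q$. Hence the union $\Omega$ of the blocks with $\theta_{\mathcal J}<1$ has at most $k_0:=\lceil2q/\epsilon\rceil$ elements.

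Write $\theta_j=\theta_{\mathcal J}$ for $j\in\mathcal J$, and let $G_\theta:=\eta I+\sum_j\theta_j\tilde y_j\tilde y_j\tp$. If $u\tp V_0u=1$, then $u\tp G_\theta u$ has mean one. It is the squared norm of a Gaussian vector whose covariance is block diagonal with operator norm at most $\epsilon$. Gaussian concentration gives $\Pr(|u\tp G_\theta u-1|>1/4)\le2e^{-c'/\epsilon}$, with $c'>0$ absolute. A union bound over a $1/4$-net with at most $9^q$ points shows that
\[
\tfrac12V_0\preceq G_\theta\preceq\tfrac32V_0
\]
with probability at least $1-e^{-s}$. On this event, $V:=V_0+\sum_{j\in\Omega}\tilde y_j\tilde y_j\tp$ satisfies $\frac23G\preceq V\preceq3G$.

Discard the $j\in\Omega$ with $\tilde y_j\tp V^{-1}\tilde y_j<1/(2k_0)$. Their total contribution is at most $V/2$. Apply \eqref{bss} to the remaining vectors. Since $s_j\tilde y_j\tilde y_j\tp\preceq9V$, we have $s_j\le18k_0$. With $\sigma_j:=\lceil s_j\rceil$ we obtain $\frac12V\preceq V_\sigma\preceq10V$.

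We may thus take for $\mathcal S$ the vectors supported in $\Omega$ with at most $4q$ nonzero entries, all in $\{1,\dots,18k_0\}$. Then $\log|\mathcal S|\le4q\log(1+18k_0^2)\le C(q^2+s)$.
\end{proof}

\subsection{The Uniform Bound}

\begin{teor}\label{thm:up}
Let $m,n\ge1$, $N\ge200nm$, $\Phi\in\AR$ and $s\ge0$. With probability at least $1-2e^{-s}$,
\[
\D(\Phi,\Phi_X)\le4\big(\ell(X)-\ell(X^\circ)\big)+C_0\,\frac{n^2m^2+s}N\qquad\text{for all }X\in\mathcal X,
\]
where $C_0$ is an absolute constant.
\end{teor}

\begin{proof}
Define
\[
Q(\Xi):=\tr(\Xi G\Xi^*),\qquad \Psi(\Xi):=\frac14\big(Q(\Xi_0)-Q(\Xi)\big)+\frac N8\big(f(\Xi)+3\lambda(\Xi)\big).
\]
Note that $Q(\Xi_0)-Q(\Xi)\le m+\sum_t(\|w_t\|^2-\|\Xi y_t\|^2)$. Let $Z$ be a $q\times q$ matrix of independent standard circular complex Gaussians, independent of the data. With $\tau^2=240$, put
\[
M_\sigma:=\E_Z\exp\Psi\big(\Xi_0+\tau ZV_\sigma^{-1/2}\big),\qquad\sigma\in\mathcal S .
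\]
The matrix $V_\sigma$ depends only on the blocks that meet the support of $\sigma$, and these contain at most $8q\le24p$ frequencies. So $\E M_\sigma\le e^{Cp^2}$ by Lemma \ref{lem:mom}. By Markov's inequality, a union bound and Lemma \ref{lem:comp}, with probability at least $1-2e^{-s}$ there is $\sigma$ such that
\[
\log M_\sigma\le C(p^2+s),\qquad\tfrac13G\preceq V_\sigma\preceq30G .
\]
We work on this event.

Fix $\Xi\in\mathcal K$. Translating $Z$ by $(\Xi-\Xi_0)V_\sigma^{1/2}/\tau$ and applying Jensen's inequality, we get
\[
\log M_\sigma\ge\E_Z\Psi\big(\Xi+\tau ZV_\sigma^{-1/2}\big)-\tfrac18Q(\Xi-\Xi_0).
\]
The perturbation increases the mean of $Q$ by $\tau^2q\tr(V_\sigma^{-1}G)\le720q^2$. It does not decrease the mean of $f$ or of $\lambda$, and this is why we allowed complex matrices. Indeed, $2\lambda$ and each $F(z)$ are logarithms of sums of squared moduli of polynomials in $\Xi$. They are therefore subharmonic on every complex line, and the law of $Z$ is invariant under $Z\mapsto e^{\mathrm i\varphi}Z$.

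Set $\Lambda(\Xi):=Q(\Xi_0)-Q(\Xi)+2N\lambda(\Xi)$. We have proved that, with $t_0:=C(p^2+s)$,
\begin{equation}\label{star}
\Lambda(\Xi)+\frac N2\big(f(\Xi)-\lambda(\Xi)\big)\le t_0+\frac12Q(\Xi-\Xi_0)\qquad\text{for all }\Xi\in\mathcal K .
\end{equation}

As $G\succ0$, the function $\Lambda$ has a maximizer $\hat\Xi$ in $\mathcal K$. Since $\Lambda+Q$ is concave there,
\[
Q(\Xi-\hat\Xi)\le\Lambda(\hat\Xi)-\Lambda(\Xi),\qquad\Xi\in\mathcal K .
\]
In particular $Q(\hat\Xi-\Xi_0)\le\Lambda(\hat\Xi)$, because $\Lambda(\Xi_0)=0$. Then \eqref{star} at $\hat\Xi$ and \eqref{jensen} give $\Lambda(\hat\Xi)\le2t_0$. For any $\Xi\in\mathcal K$ it follows that
\[
\tfrac12Q(\Xi-\Xi_0)\le Q(\Xi-\hat\Xi)+Q(\hat\Xi-\Xi_0)\le4t_0-\Lambda(\Xi).
\]
Substituting in \eqref{star},
\begin{equation}\label{last}
N\big(f(\Xi)-\lambda(\Xi)\big)\le10t_0-4\Lambda(\Xi)\qquad\text{for all }\Xi\in\mathcal K .
\end{equation}

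No constant depends on $\eta$. Take a sequence $\eta\downarrow0$. By Fatou's lemma, with probability at least $1-2e^{-s}$ the statement \eqref{last} holds for infinitely many terms of the sequence, and hence with $\eta=0$. Lemma \ref{lem:red} completes the proof.
\end{proof}

\section{Indistinguishable Models}\label{sec:low}

We now make precise the example of the Introduction. In this section $m\ge2$ and $n\ge5$. We split the components into $m_1:=\lfloor m/2\rfloor$ \emph{sources} and $m_2:=m-m_1$ \emph{targets}, and set
\[
\nu:=\lfloor n/5\rfloor\ge n/9,\qquad k:=4\nu m_1,\qquad M:=N+n,\qquad\varepsilon:=\kappa k/M .
\]
Here $\kappa\le e^{-9}$ is a positive absolute constant, fixed in Section \ref{sec:delta}.

\subsection{Two Spectra that Agree Modulo Trends}

Consider the inverse spectra of Butterworth type
\[
\psi_0:=|1-z|^{2\nu}+(\varepsilon/4)^{2\nu},\qquad\psi_1:=|1-z|^{2\nu}+\varepsilon^{2\nu},\qquad g:=\psi_1/\psi_0\ge1 .
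\]
Write $\psi_i=|b_i|^2$, where $b_i$ is a real polynomial of degree $\nu$ without zeros in the closed disc. On the arc $|1-z|\le\varepsilon/4$ we have $g\ge16^\nu/2\ge8^\nu$. Hence
\begin{equation}\label{gap}
\int\log g\ \ge\int\log\cosh\big(\tfrac12\log g\big)\ \ge\int\log\cosh\big(\tfrac14\log g\big)\ \ge c\nu\varepsilon\ \ge c\,\frac{n^2m}N .
\end{equation}

On a window of $M'$ consecutive times, with $M'\in\{N,M\}$, let $\Po_j\subset\R^{M'}$ be the space of polynomials of degree less than $j$. We identify a vector $u$ with the function $\sum_tu(t)z^t$. Put $r_j:=(\kappa k/j)^{2\nu}$ for $j\ge k$, so that
\begin{equation}\label{sums}
r_j\le\kappa^{2\nu},\qquad\sum_{j\ge k}r_j\le2k\kappa^{2\nu}.
\end{equation}

\begin{lemm}\label{lem:poinc}
If $k\le j<M'$ and $u\perp\Po_j$, then
\[
(1-r_j)\int\frac{|u|^2}{\psi_0}\le\int\frac{|u|^2}{\psi_1}\le\int\frac{|u|^2}{\psi_0},\qquad
\|u\|^2\le\int|u|^2g\le(1+r_j)\|u\|^2 .
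\]
\end{lemm}

\begin{proof}
Label the window $1,\dots,M'$, and let $(\nabla\phi)(t):=\phi(t)-\phi(t+1)$ for $t<M'$. The symmetric operator $\nabla\tp\diag\big(t(M'-t)\big)\nabla$ maps $t^i$ to $i(i+1)t^i$ plus terms of lower degree. Its eigenvectors are therefore the discrete Chebyshev polynomials, with eigenvalues $i(i+1)$. Consequently
\[
\operatorname{dist}(\phi,\Po_i)\le\frac M{2i}\|\nabla\phi\|,\qquad i\ge1 .
\]
Suppose $u\perp\Po_i$ with $i\ge1$. The sequence $v=u/(1-z)$ of its partial sums is supported in the window, satisfies $u=\nabla\tp v$, and is orthogonal to $\Po_{i-1}$. Choosing $\phi$ with $\nabla\phi=v$, we get $\|v\|^2=u\tp\phi\le\frac M{2i}\|u\|\|v\|$.

Now let $u\perp\Po_j$ and $u_h:=u/(1-z)^h$. For $h<2\nu$ we have $j-h\ge j/2$, so $\|u_{h+1}\|\le(M/j)\|u_h\|$. Thus
\[
\varepsilon^{2\nu}\|u_\nu\|^2\le r_j\|u\|^2,\qquad\varepsilon^{2\nu}\|u_{2\nu}\|^2\le r_j\|u_\nu\|^2 .
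\]
The claims follow from Parseval's identity and the pointwise bounds
\[
\frac1{|1-z|^{2\nu}}-\frac{\varepsilon^{2\nu}}{|1-z|^{4\nu}}\le\frac1{\psi_1}\le\frac1{\psi_0}\le\frac1{|1-z|^{2\nu}},\qquad
1\le g\le1+\frac{\varepsilon^{2\nu}}{|1-z|^{2\nu}} .\qedhere
\]
\end{proof}

\subsection{Masking by the Sources}

Let $0<\rho<1$ and $0<\omega<2\pi/k$. Distribute the $k/2$ pairs $\rho e^{\pm\mathrm ih\omega}$, $1\le h\le k/2$, equally among the sources. The sources are independent stationary scalar AR processes of order $4\nu$, with these poles and unit innovation variance. Let $\xi^{\rm s}(t)\in\R^k$ collect their lags $1,\dots,4\nu$, and let $U$ be the matrix with rows $\xi^{\rm s}(t)\tp$, for $t$ in the window.

\begin{lemm}\label{lem:trend}
As first $\rho\uparrow1$ and then $\omega\downarrow0$, the orthogonal projector onto the range of $U$ converges in probability to the projector onto $\Po_k$.
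\end{lemm}

\begin{proof}
Let $\chi$ be a pole of a source with innovation $e$. The process $u(t)=\sum_{h\ge0}\chi^he(t-1-h)$ is a complex linear combination of the lags $1,\dots,4\nu$ of that source. Let $t_1$ be the first time of the window. As $\rho\uparrow1$, $|u(t_1)|\to\infty$ in probability, while $u(t)-\chi^{t-t_1}u(t_1)$ stays bounded in probability. So $u(t)/u(t_1)$ converges to a complex sinusoid.

The $k$ sinusoids obtained in this way are linearly independent, and $U$ has $k$ columns. Its range therefore converges to the solution space of the recurrence with polynomial $\prod_h(1-2z\cos h\omega+z^2)$. As $\omega\downarrow0$ this polynomial tends to $(1-z)^k$, and the solution space tends to $\Po_k$.
\end{proof}

Let $P$ be an orthogonal projector in $\R^{m_2}$, and let $\Theta\in\R^{m_2\times k}$. Define the targets $x^{\rm t}$ by
\[
\big(b_0(z)(I-P)+b_1(z)P\big)\big(x^{\rm t}-\Theta\xi^{\rm s}\big)=w,
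\]
where $w$ is standard white Gaussian noise independent of the sources. The joint model is block triangular and stable, of order at most $5\nu\le n$. Its spectrum $\Phi_{P,\Theta}$ thus belongs to $\AR$. The target block of $\Phi_{P,\Theta}^{-1}$ is
\begin{equation}\label{block}
\psi_0K_P,\qquad K_P:=I+(g-1)P .
\end{equation}
Let $\mathbb Q_P$ be the law of the data when $\Theta$ is drawn with independent $\mathcal N(0,\tau^2)$ entries.

\begin{lemm}\label{lem:kl}
The parameters $\tau,\rho,\omega$ can be chosen so that $\KL(\mathbb Q_P\Vert\mathbb Q_0)\le2\nu m^2\kappa^{4\nu}$ for all $P$.
\end{lemm}

\begin{proof}
Use the full window, of length $M$. Revealing the entire source process can only increase the divergence. Given the sources, and in a basis that diagonalizes $P$, the targets are independent. Each has law $\mathcal N(0,T_i+\tau^2UU\tp)$ for $i=0$ or $1$, where $T_i$ is the Toeplitz matrix of $1/\psi_i$. Hence
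\[
\KL(\mathbb Q_P\Vert\mathbb Q_0)\le m_2\,\E\,\KL\big(\mathcal N(0,T_1+\tau^2UU\tp)\,\Vert\,\mathcal N(0,T_0+\tau^2UU\tp)\big).
\]
The divergence on the right is bounded by its value at $\tau=0$, which is deterministic and does not depend on $\rho,\omega$. As $\tau\to\infty$, it tends to the divergence between the projections of $\mathcal N(0,T_1)$ and $\mathcal N(0,T_0)$ onto $(\operatorname{range}U)^\perp$. To see this, divide the coordinates in the range of $U$ by $\tau$. By Lemma \ref{lem:trend} and bounded convergence, the iterated limit of the expectation is the divergence between the projections onto $\Po_k^\perp$.

By Lemma \ref{lem:poinc} and the Courant--Fischer theorem, the relative eigenvalues of the two projected covariances are $1-\mu_j$, $k\le j<M$, with $0\le\mu_j\le r_j$. By \eqref{sums}, the limit is
\[
\frac12\sum_j\big(-\mu_j-\log(1-\mu_j)\big)\le\frac12\sum_jr_j^2\le k\kappa^{4\nu}.
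\]
Finally, $m_2k\le\nu m^2$.
\end{proof}

The mixtures are thus close, although their spectra are far apart.

\begin{lemm}\label{lem:sep}
For any number $g\ge1$ and orthogonal projectors $P,P'$,
\[
\beta(K_P,K_{P'})\ge\|P-P'\|^2\log\cosh\big(\tfrac12\log g\big).
\]
Consequently, $\D(\Phi_{P,\Theta},\Phi_{P',\Theta'})\ge c\,\|P-P'\|^2\,n^2m/N$ for all $\Theta,\Theta'$.
\end{lemm}

\begin{proof}
By Jordan's lemma, the space is an orthogonal sum of lines and planes invariant under $P$ and $P'$, with both projectors of rank one on each plane. On a line, equality holds. On a plane where the ranges form an angle $\varphi$, we have $\|P-P'\|^2=2\sin^2\varphi$. With $s=\frac12\log g$, a direct computation and the concavity of the logarithm give
\[
\beta=\log(1+\sinh^2s\,\sin^2\varphi)\ge2\sin^2\varphi\,\log\cosh s .
\]
The second claim follows from (D1), (D2), \eqref{block} and \eqref{gap}.
\end{proof}

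\subsection{Overfitting with Independent Components}

\begin{propo}\label{prop:dev}
There is an absolute constant $n_0$ such that, for $n\ge n_0$, $m\ge2$ and $N\ge200nm$, some process in $\AR$ with independent components satisfies
\[
\Pr\Big(\ell(X^\circ)-\inf_{\mathcal X}\ell\ge c\,\frac{n^2m^2}N\Big)\ge\frac12 .
\]
\end{propo}

\begin{proof}
Take $P=0$, $\Theta=0$ and the window $1,\dots,N$. For a target $x_i$, let $w_i=b_0(z)x_i$ and $v_i=b_1(z)x_i$. The first is white, and the second has spectrum $g$. Consider the competing model that keeps the source equations and, for each target, regresses $v_i$ on $U$. Since $\log(b_1(0)^2/b_0(0)^2)=\int\log g$,
\begin{equation}\label{dev}
N\big(\ell(X^\circ)-\inf\ell\big)\ge m_2N\int\log g+\sum_i\big(\|w_i\|^2-\|\Pi_Uv_i\|^2\big),
\end{equation}
where $\Pi_U$ projects onto $(\operatorname{range}U)^\perp$. By \eqref{gap}, the first term is at least $cn^2m^2$. By Lemma \ref{lem:trend}, the sum converges in probability to $\sum_iZ_i$. Here the $Z_i:=\|w_i\|^2-\|\Pi v_i\|^2$ are independent, and $\Pi$ projects onto $\Po_k^\perp$.

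By Lemma \ref{lem:poinc}, the covariance $V$ of $\Pi v_i$ on $\Po_k^\perp$ has eigenvalues $1+\mu_j$, $k\le j<N$, with $0\le\mu_j\le r_j$. So $\E Z_i=k-\sum_j\mu_j\ge0$. Next, $v_i$ is a linear function of $w_i$ and of the $\nu$ initial values of $x_i$, which are independent of $w_i$. If $V_1:=\E[\Pi v_iw_i\tp]$, then $V-V_1V_1\tp$ has rank at most $\nu$ and lies between $0$ and $2I$. Thus $\|V_1\|^2\ge\tr V-2\nu$, and
\[
\operatorname{Var}Z_i=2\big(N+\|V\|^2-2\|V_1\|^2\big)\le2\Big(k+\sum_j\mu_j^2+4\nu\Big)\le6k .
\]
By Chebyshev's inequality, the probability that $\sum_iZ_i$ cancels half of the first term in \eqref{dev} is at most $Cm_2k/(n^2m^2)^2\le C/n^3$. This is less than $1/4$ for $n\ge n_0$. It remains to choose $\omega$ small and then $\rho$ close to one.
\end{proof}

\section{The Choice of $\delta$}\label{sec:delta}

\subsection{Optimal Radius and Optimal Accuracy}

We need a standard consequence of Szarek's entropy bound for Grassmann manifolds \cite{Szarek}. There is an absolute $c_0>0$ such that, for every $d\ge1$, one can find at least $e^{c_0d^2}$ orthogonal projectors in $\R^d$ with pairwise $\|P-P'\|^2\ge c_0d$. For $d=1$ one takes $0$ and $1$.

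\begin{lemm}\label{lem:fano}
Suppose that to each orthogonal projector $P$ in $\R^d$ there corresponds a mixture $\mathbb Q_P$ of laws of models in $\AR$, with $\KL(\mathbb Q_P\Vert\mathbb Q_0)\le c_0d^2/100$. Suppose that any two models in the mixtures for $P$ and $P'$ satisfy $\D\ge a\|P-P'\|^2$. Then $d_\alpha\ge ac_0d/4$ for $\alpha\ge0.9$.
\end{lemm}

\begin{proof}
Otherwise, by (D3), some estimator identifies $P$ within the above family with probability at least $0.9$ under each $\mathbb Q_P$. Let $K\ge2$ be the size of the family, so that the divergences are at most $(\log K)/100$. If $K\ge4$, Fano's inequality bounds the mean success probability by $0.01+\log2/\log K\le0.51$. If $K\le3$, Pinsker's inequality bounds it by $1/2+\sqrt{(\log3)/200}<0.6$. Both cases are contradictory.
\end{proof}

The upper and lower bounds now meet.

\begin{teor}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $m\ge2$, $n\ge1$, $N\ge200nm$ and $0.9\le\alpha<1$, both $\delta_\alpha$ and $d_\alpha$ lie between
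\[
c\,\frac{n^2m^2+\log\frac1{1-\alpha}}N\qquad\text{and}\qquad C\,\frac{n^2m^2+\log\frac1{1-\alpha}}N .
\]
More precisely, let
\begin{equation}\label{choice}
\delta:=C_0\,\frac{n^2m^2+\log\frac2{1-\alpha}}N .
\end{equation}
Then for every $\Phi\in\AR$, with probability at least $\alpha$,
\begin{equation}\label{event}
X^\circ\in\mathcal B_\delta\qquad\text{and}\qquad\D(\Phi,\Phi_X)\le5\delta\quad\text{for all }X\in\mathcal B_\delta .
\end{equation}
\end{teor}

\begin{proof}
\emph{Upper bounds.} Apply Theorem \ref{thm:up} with $s=\log\frac2{1-\alpha}$. Since $\D\ge0$, it gives $\ell(X^\circ)-\inf\ell\le\delta/4$. For $X\in\mathcal B_\delta$ we have $\ell(X)-\ell(X^\circ)\le\delta$, so $\D(\Phi,\Phi_X)\le5\delta$. This proves \eqref{event}, and hence $\delta_\alpha\le\delta$ and $d_\alpha\le5\delta$.

\emph{Lower bound for $d_\alpha$.} Let $n\ge5$. Lemma \ref{lem:kl} bounds the divergences by $2\nu m^2\kappa^{4\nu}\le8\kappa^4m_2^2$. We fix $\kappa\le e^{-9}$ so that $8\kappa^2\le c_0/100$. Lemmas \ref{lem:sep} and \ref{lem:fano}, with $d=m_2$, then give $d_\alpha\ge cn^2m^2/N$.

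For $n\le4$, let again $M=N+n$. Use white noises in $\R^m$ with concentration matrices $I+(g-1)P$, where $g$ is the constant with $\log g=\kappa\sqrt{m/M}$. The divergences are at most $Mm(\log g)^2/4=\kappa^2m^2/4$. The first inequality of Lemma \ref{lem:sep} and Lemma \ref{lem:fano} give $d_\alpha\ge cm^2/N$, which is of the required order.

For the logarithmic term, take two white noises whose covariances satisfy $\beta=\frac1{4M}\log\frac1{1-\alpha}$. The squared affinity of the laws of the data is $e^{-M\beta}$. By Le Cam's inequality, every test errs under one of them with probability at least $\frac14(1-\alpha)^{1/4}>1-\alpha$. By (D3), $d_\alpha\ge\beta/4$.

\emph{Lower bound for $\delta_\alpha$.} Keep the true coefficients $A_i$ and optimize the innovation covariance only. If $\sum_tw_tw_t\tp=TT\tp$ is the Cholesky factorization, this gives
\[
N\big(\ell(X^\circ)-\inf\ell\big)\ge\sum_{i>j}T_{ij}^2+\sum_i\Big(T_{ii}^2-N-N\log\frac{T_{ii}^2}N\Big).
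\]
The second sum is nonnegative. By Bartlett's decomposition, the first is chi-square with $m(m-1)/2$ degrees of freedom. Hence $N\delta_\alpha\ge c(m^2+\log\frac1{1-\alpha})$. This suffices for $n<n_0$. For $n\ge n_0$, combine it with Proposition \ref{prop:dev}.
\end{proof}

In particular, for fixed $\alpha$ and large $n$, the chi-square radius of order $nm^2/N$ has worst-case coverage at most $1/2$. By Proposition \ref{prop:dev}, this remains so however large $N$ is.

\subsection{Selection of the Graph and of the Latent Variables}

\begin{corr}\label{cor:sel}
Under the assumptions of Theorem \ref{thm:main}, let $\Phi\in\AR\cap\mathcal M(\mathcal G^\circ,l^\circ)$ and choose $\delta$ by \eqref{choice}. With probability at least $\alpha$, the following statements hold together.
\begin{enumerate}
\item For every $\gamma$, every solution of \eqref{relax} satisfies $\D(\Phi,\Phi_X)\le5\delta$.
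\item Every solution of \eqref{ideal} satisfies $J(\mathcal G,l)\le J(\mathcal G^\circ,l^\circ)$.
\item Problem \eqref{ideal} selects exactly $(\mathcal G^\circ,l^\circ)$, provided that $\D(\Phi,\Phi')>5\delta$ for all $\Phi'\in\mathcal M(\mathcal G,l)$ and all other pairs with $J(\mathcal G,l)\le J(\mathcal G^\circ,l^\circ)$.
\end{enumerate}
\end{corr}

\begin{proof}
On the event \eqref{event}, the triple $(\mathcal G^\circ,l^\circ,X^\circ)$ is feasible for \eqref{ideal}. Every feasible $X$, in either problem, satisfies $\D(\Phi,\Phi_X)\le5\delta$.
\end{proof}

The separation $n^2m^2/N$ is, in general, needed to exclude a wrong structure.

\begin{propo}\label{prop:test}
Let $m\ge3$, $n\ge\max(5,\log m)$ and $N\ge200nm$. There are a graph $\mathcal G_0$ and a set $\mathcal H\subset\AR$ with the following properties.
\begin{enumerate}
\item $\D(\Phi,\Phi')\ge cn^2m^2/N$ for all $\Phi\in\mathcal H$ and $\Phi'\in\mathcal M(\mathcal G_0,0)$.
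\item For every test of $\AR\cap\mathcal M(\mathcal G_0,0)$ against $\mathcal H$, the two worst-case error probabilities sum to at least $0.99$.
\item $\mathcal H\subset\mathcal M(\mathcal G_1,0)\cap\mathcal M(\mathcal G_0,\lceil m/4\rceil)$, where $\mathcal G_1$ is $\mathcal G_0$ with a matching added.
\end{enumerate}
\end{propo}

\begin{proof}
Let $\mathcal G_0$ contain all edges except those between two targets. Form $\lfloor m_2/2\rfloor\ge m/6$ disjoint pairs of targets. Let $P$ project onto $(1,1)\tp$ within each pair, and vanish on an unpaired target. Put $\mathcal H:=\{\Phi_{P,\Theta}:\Theta\in\R^{m_2\times k}\}$.

By \eqref{block}, every $\Phi_{0,\Theta}$ lies in $\mathcal M(\mathcal G_0,0)$. Statement 3 follows from \eqref{block} and the identity $\psi_0K_P=\psi_1I-(\psi_1-\psi_0)(I-P)$.

Since $\kappa^{2\nu}\le e^{-2n}\le m^{-2}$, Lemma \ref{lem:kl} gives $\KL(\mathbb Q_P\Vert\mathbb Q_0)\le2\nu\kappa^{2\nu}\le2\kappa^2$. By Pinsker's inequality the total variation distance is at most $\kappa$, which proves statement 2.

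For $\Phi'\in\mathcal M(\mathcal G_0,0)$, the target block of its inverse is diagonal. A $2\times2$ block $K$ of $K_P$ has determinant $g$ and diagonal entries $(1+g)/2$. For every diagonal $D\succ0$, the arithmetic--geometric mean inequality gives
\[
e^{\beta(K,D)}=\frac{g+\frac{1+g}2\tr D+\det D}{4\sqrt{g\det D}}\ge\frac{1+g+2\sqrt g}{4\sqrt g}=\cosh^2\big(\tfrac14\log g\big).
\]
Sum over the pairs, and use (D1), (D2) and \eqref{gap} to obtain statement 1.
\end{proof}

\begin{rem}
The lower bounds concern the whole class $\AR$, over which the ball is required to be valid. For $n\ge5$ they use poles close to the unit circle, and those for $d_\alpha$ and for testing also use dense graphs. They do not exclude better rates when a stability margin or a sparsity level is known in advance. The exact selection in Corollary \ref{cor:sel} concerns the combinatorial problem \eqref{ideal}. For the relaxation \eqref{relax}, we have proved accuracy of the spectrum only.
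\end{rem}

\section{Conclusion}

The confidence-ball approach to graphical model identification remains model-free for stationary Gaussian AR processes. For $m\ge2$, $N\ge200nm$ and a fixed confidence level of at least $0.9$, the correct radius is of order $n^2m^2/N$, and every model in the ball then attains the minimax accuracy in R\'enyi divergence rate. The excess over the parameter count comes from the ability of some components to mask a frequency band in the others. We have not optimized the absolute constants. Their sharp values, and the rates attainable over prescribed sparse plus low-rank classes, remain open.

\end{document}
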